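# A complete list of cones for separable convex optimization with exp-log data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact conic representations of closed convex functions of one variable that are definable in the real exponential field. This class contains all such functions given by formulas with arithmetic operations, exponents and logarithms. We prove that each of them can be represented, on its whole domain, by the exponential cone and finitely many cones from one explicit sequence, which starts with the logarithmic mean. All these cones are three-dimensional and have 3-self-concordant barriers. No finite list of definable cones, of any dimensions, has this property, even if all semialgebraic cones are added to it. We also give two asymptotic inequalities that are necessary for a representation by exponential, power and semialgebraic cones. When the functions entering them have the orders of exp-log monomials, they are also sufficient, and the exponential cone alone is enough.

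**Keywords:** conic representation, exponential cone, logarithmic mean, separable optimization, self-concordant barriers, o-minimal structures.

## 1 Introduction

**Motivation.** Nesterov [16] constructed a 3-self-concordant barrier for the exponential cone

$$\mathcal E=\mathrm{Cl}\,\{z\in R^3:\ z_2\ge z_3e^{z_1/z_3},\ z_3>0\},$$

and gave a rule that provides barriers for the conic hulls of many other univariate epigraphs. Conic solvers work with a short fixed list of cones instead. The linear, quadratic, semidefinite, power and exponential cones are said to cover almost all convex problems met in practice [1]. Yet some simple formulas have resisted reformulation, such as $\ln\ln\frac1{1-e^s}$ and $-\ln\ln(1+e^s)$ (see [5]). This raises the question of which cones Separable Optimization needs.

For semialgebraic data the answer is known. Scheiderer [19] proved that every closed convex semialgebraic set in the plane is representable by second-order cones. In [20] he proved the same for compact convex semialgebraic sets with Nash-smooth, positively curved boundary. The obstructions in [2, 8, 18] rely on neighborliness and do not apply in the plane.

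We answer the question for all functions definable by exponents and logarithms, with no assumptions on their singularities or their behavior at infinity. Put $e_n(u)=\sum_{j\le n}u^j/j!$, and for $k\ge1$ define

$$\zeta_k(\tau)=k\int_0^1\tau^s(1-s)^{k-1}ds,\qquad \zeta_k(e^u)=k!\,\frac{e^u-e_{k-1}(u)}{u^k},$$

$$\mathcal L_k=\mathrm{Cl}\,\{z\in R^3:\ z_3\le z_2\zeta_k(z_1/z_2),\ z_1,z_2>0\}.$$

The cone $\mathcal L_1$ is the hypograph of the logarithmic mean. Each power $\tau^s$, $0\le s\le1$, satisfies $-\zeta''\le\tau\zeta'''\le-2\zeta''$, and hence so does $\zeta_k$. By Corollary 1 in [16], the function

$$-\ln\big(z_2\zeta_k(z_1/z_2)-z_3\big)-\ln z_1-\ln z_2 \tag{1.1}$$

is a 3-self-concordant barrier for $\mathcal L_k$. We prove three results.

- The list $\mathcal E,\mathcal L_1,\mathcal L_2,\dots$ represents every definable proper cone in $R^3$ (Theorem 1).
- No finite list of definable cones does so, even together with all semialgebraic cones (Theorem 2).
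- Representability by the five standard types of cones implies two explicit inequalities on each boundary arc. If the functions in these inequalities have monomial orders, the converse holds as well (Theorem 3).

We obtain no bound on the number of cones needed for a given function.

We use the factorization of slacks from [10]. From [19, 20] we take the treatment of a slack as a tensor and its analysis by Kähler differentials. The differential forms attached to exponents are due to Ax [3]; see also [14].

**Contents.** Section 2 defines the defect of a function and bounds its coefficients. Section 3 reduces representability to an inequality between kernels of two variables. Section 4 contains the main comparison lemma. Theorems 1, 2 and 3 are proved in Sections 5, 6 and 7. Section 8 gives examples, including the two functions from [5].

**Notation and generalities.** A set is *representable* by a list of closed convex cones if it is a linear image of an affine section of a finite product of these cones and copies of $R_+$. For a closed cone, the section can be taken linear. The formula

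$$a^\alpha b^{1-\alpha}=\max_{t\ge0}\big[t-\alpha t\ln\tfrac ta-(1-\alpha)t\ln\tfrac tb\big]$$

shows that $\mathcal E$ represents the power cones and the cone $S^2_+$ (compare with [4]).

A closed convex planar set is representable exactly when its closed conic hull is, since its recession cone is polyhedral. This hull is polyhedral or *proper* (closed, pointed and solid). So we work with proper cones in $R^3$.

*Definable* means definable with parameters in $(R,+,\cdot,\exp)$. This structure is o-minimal [21]. Let $\mathcal H$ be the field of germs of definable functions at $x=+\infty$. It is an elementary extension of this structure, closed under differentiation. Every definable change of the variable $x$ is an automorphism of $\mathcal H$.

We write $u\preceq v$ for $u=O(v)$, $u\prec v$ for $u=o(v)$, and $u\asymp v$ for $u\preceq v\preceq u$. A germ $u$ is *small* if $0\ne u\prec1$, and *large* if $u\succ1$. For small or large germs, l'Hôpital's rule gives

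$$u\preceq v\iff u'\preceq v'.$$

The bounded germs form a valuation ring $B$. The $j$-fold logarithm is $\ln_j$. The letter $N$ denotes a positive integer, which may change from line to line.

## 2 Defect of a function

In this section $F$ is $\mathcal H$ or an ultrapower of $\mathcal H$. The second case is needed only in Section 6. Let $C$ be the field of constants of $F$. In the ultrapower, $u\preceq v$ means $|u|\le c|v|$ for some $c\in C$, and $N$ remains an ordinary integer.

Let $\Omega=\Omega_{F/C}$ be the space of Kähler differentials. Its generators $dw$ obey only $C$-linearity and the product rule. Put

$$\omega_u=e^{-u}\,de^u-du.$$

The map $u\mapsto\omega_u$ is $\mathbb Q$-linear and vanishes on $C$. Let $\Omega_0$ be the $F$-span of these forms, and let $\Omega_B$ be the $B$-span of $dB$.

For $w\in\mathcal H$ we call $\theta_w=dw-w'dx$ the *defect* of $w$. If $w$ is given by a formula, the coefficient of $\omega_u$ in $\theta_w$ is the sensitivity of the formula to a relative error in $e^u$.

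We use three published facts.

**(F1)** If $w\in F$ is definable over $C$ and a tuple $s$, then $w$ is a coordinate of a solution $z$ of a square system $P(s,z,e^s,e^z)=0$. Here $P$ is polynomial over $C$, and the Jacobian with respect to $z$ is nonsingular ([21]; [12, Theorem 4.2]).

**(F2)** Let $k\subset L$ be fields of characteristic zero, and let $\rho_i\in k$ be $\mathbb Q$-independent. If $\sum\rho_i\,dv_i/v_i+dv=0$ in $\Omega_{L/k}$, then all $v_i$ are algebraic over $k$ [17, Proposition 4].

**(F3)** Let $W\supset C$ be a convex subring of $F$, with residue field $\bar F$ and value group $\Gamma$. Then $F$ embeds over $C$ into the ordered field of series $\bar F((t^\Gamma))$, preserving residues and values [13].

**Lemma 1** *(a) Every finite subset of $\mathcal H$ lies in a finite-dimensional rational space $U\subset\mathcal H$ such that $\theta_u\in\mathrm{span}\{\omega_v:v\in U\}$ for all $u\in U$.*

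*(b) Let $K\subset F^n$ be definable over $C$. If $\langle b,\cdot\rangle$ attains its minimum over $K$ at $a$, then $\langle b,da\rangle\in\Omega_0$.*

**Proof:** (a) Use (F1) with $s=x$, and let $U$ be spanned by $x$ and $z$. Apply $d$ and $d/dx$ to the system and compare the results.

(b) Let $s$ be a maximal subtuple of $a$ that is definably independent over $C$. Include $a$ in a solution $z$ from (F1). Every $C$-definable set containing $s$ is a neighborhood of $s$. Hence the implicit function $a(\cdot)$ takes its values in $K$ near $s$, and $b$ annihilates its Jacobian $J$. Applying $d$ to the system gives $da\equiv J\,ds$ modulo $\Omega_0$. □

By (a), for $F=\mathcal H$ the space $\Omega_0$ is the kernel of the map $dw\mapsto w'$. The next lemma is the argument of Ax [3].

**Lemma 2** *Let $k\subset L$ be differential fields of characteristic zero with the same constants, and let $E_j'=u_j'E_j$ with $E_j\neq0$. If $\sum c_j(dE_j/E_j-du_j)=0$ in $\Omega_{L/k}$, then $c$ is a linear combination of integer vectors $n$ for which $\prod E_j^{n_j}$ is algebraic over $k$.*

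**Proof:** The Lie derivative $a\,db\mapsto a'db+a\,db'$ annihilates each of the forms. Thus the space of relations is closed under differentiation, and its reduced echelon basis consists of constant vectors. Write such a vector as $\sum\rho_in_i$ with $\mathbb Q$-independent $\rho_i$ and integer vectors $n_i$, and apply (F2). □

In particular, the forms $\omega_{u_j}$ are linearly independent whenever the germs $u_j$ are $\mathbb Q$-independent modulo constants.

An expansion $\sum c_j\omega_{u_j}$ is *reduced* if each $u_j$ is small or large, and for every nonzero rational vector $n$ there is an $N$ with

$$N\Big|\sum n_ju_j\Big|\ge\max_{n_j\ne0}|u_j|.$$

Every form in $\Omega_0$ has a reduced expansion. Indeed, after subtracting constants, the arguments lie in a finite-dimensional rational space whose bounded elements are $\prec1$. It remains to choose a basis adapted to its flag of convex subspaces.

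For $F=\mathcal H$ we have the following rule.

**(R)** If a reduced expansion $\sum c_j\omega_{u_j}$ equals $\sum\tilde c_i\omega_{\tilde u_i}$ with small or large $\tilde u_i$, then $c_j$ is a rational combination of those $\tilde c_i$ for which $\tilde u_i\succeq u_j$.

To see this, apply a $\mathbb Q$-linear functional that equals one at $u_j$ and vanishes on the other $u_l$, on $R$, and on all $u\prec u_j$.

We also need a derivation of a residue field. For $0<\varpi\prec1$ put

$$W_\varpi=\{z:\ z\preceq\varpi^{-N}\text{ for some }N\},\qquad \delta z=z'\varpi/|\varpi'|. \tag{2.1}$$

By l'Hôpital's rule, $\delta$ preserves $W_\varpi$ and its maximal ideal $\mathfrak m$. Moreover, $\delta z\in\mathfrak m$ only if $z\in C+\mathfrak m$. So $\delta$ acts on the residue field, and its constants there are $C$.

**Lemma 3** *If a reduced expansion $\theta=\sum c_j\omega_{u_j}$ belongs to $\Omega_B$, then for some $N$*

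$$c_j\preceq|u_j|^{-N}\ \text{ for small }u_j,\qquad c_j\preceq e^{-|u_j|/N}\ \text{ for large }u_j. \tag{2.2}$$

**Proof:** First, every term satisfying (2.2) lies in $\Omega_B$. For small $u$, write $e^u=e_N(u)+u^{N+1}z$ with $z\in B$. This gives

$$\omega_u\in u^N\Omega_B. \tag{2.3}$$

For large $u>0$ and $\tau=e^{-u/N}$ we have

$$\tau^2\omega_u=(\tau u-N\tau)\,d\tau-\tau\,d(\tau u). \tag{2.4}$$

Let $A_j$ be the set of coefficients allowed by (2.2). For small $u_j$, it is the ring $W_j=W_{|u_j|}$. For large $u_j$, it is the maximal ideal of the ring $W_j=\{z:z\preceq e^{|u_j|/N}\text{ for all }N\}$.

Take a counterexample with the fewest terms. Then $c_j\notin A_j$ for every $j$, so the sets $I_j=c_j^{-1}A_j$ are ideals of $B$. They coincide. Otherwise we could multiply $\theta$ by an element of $I_j\setminus I_l$ and drop the $j$-th term.

Since $W_j=\{z:zI_j\subset I_j\}$, all $W_j$ are one ring $W$, and the ratios $c_j/c_1$ are its units. The module $I_j$ is principal over $W$ exactly when $u_j$ is small. Hence all arguments are of the same kind. Embed $F$ as in (F3).

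Suppose they are small. Then $1/c_1$ has residue zero. Any $C$-derivation of $\bar F$ acts on series coefficientwise. Evaluating $\theta/c_1$ on these derivations and taking residues, we get a nontrivial relation between the forms $d\overline{e^{u_j}}/\overline{e^{u_j}}-d\bar u_j$. By Lemma 2, applied to $\delta$, some nontrivial combination $\sum n_j\bar u_j$ is constant, hence zero. But the expansion is reduced, so $\sum n_ju_j$ is a unit of $W$. This is a contradiction.

Suppose they are large. Then $u_j\in W$ and $1/c_1\in W$. The values $\gamma_j\in\Gamma$ of $e^{u_j}$ are $\mathbb Q$-independent, since the expansion is reduced. Take a linear map $l:\Gamma\to\mathbb Q$ with $l(\gamma_1)=1$ and $l(\gamma_j)=0$ for $j>1$. The derivation

$$\sum a_\gamma t^\gamma\mapsto\sum l(\gamma)a_\gamma t^\gamma$$

sends $W$ to series with residue zero. So the value of $\theta/c_1$ on it has residue zero. The expansion of $\theta$ shows that this residue is one. □

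## 3 Kernels and representations

A *kernel* is an element of $\mathcal H\otimes_R\mathcal H$. We view it as a finite sum $\sum p_i(x)q_i(y)$, defined for all large $x$ and $y$. **Inside a kernel, a germ written without an argument is evaluated at $y$.** Put

$$\Delta w=w(x)-w(y),\qquad D_w=\frac{\Delta w}{w'},\qquad h(t)=e^t-1-t.$$

The *class* of a kernel is $[\sum p_i(x)q_i(y)]=\sum q_i\,dp_i\in\Omega$. Thus

$$[(\Delta u)^2]=0,\qquad[h(\Delta u)]=\omega_u,\qquad[D_w]=dw/w'.$$

If $T$ vanishes on the diagonal, then $[p(x)q(y)T]=pq[T]$. The slack of $\mathcal L_k$ and its class are

$$H_k(u)=\zeta_k'(e^u)\Delta e^u-\Delta\zeta_k(e^u),\qquad [H_k(u)]=e^u\big(\zeta_k'(e^u)-k!\,u^{-k}\big)\omega_u. \tag{3.1}$$

Let $\mathcal P$ consist of the finite sums of kernels $p(x)q(y)G$, where $p,q\ge0$ and $G$ is $1$, $(\Delta u)^2$ or $h(\Delta u)$. Allowing also $G=H_k(u)$, $k\ge1$, gives a larger cone $\mathcal P_\infty$. **Between kernels, $T_1\le T_2$ always means $T_2-T_1\in\mathcal P$.** This order is preserved by interchanging $x$ and $y$.

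Let $Q\subset R^3$ be a definable proper cone. Fix a boundary ray and one of its two sides. Unless the boundary is flat there, it is spanned, in suitable linear coordinates, by an *arc*

$$(g(x),1,f(x)),\qquad g\to+\infty,\quad f\downarrow0.$$

The given ray is the first axis, and the one-sided tangent plane is $z_3=0$.

**Lemma 4** *If $D_g-D_f\in\mathcal P$ for every arc of $Q$, then $Q$ is representable by $\mathcal E$. If $D_g-D_f\in\mathcal P_\infty$ for every arc, then $Q$ is representable by $\mathcal E$ and finitely many $\mathcal L_k$.*

**Proof:** We may take $g=x$. Put $\gamma=(x,1,f)$ and $\beta=(-f',xf'-f,1)$. Then

$$\langle\beta(y),\gamma(x)\rangle=|f'|(D_x-D_f)=\langle b(y),a(x)\rangle,\qquad x,y\ge x_0.$$

Here $a(x)\in K$ and $b(y)\in K^*$ for a product $K$ of the permitted cones, $R_+$ and $S^2_+$. Consider all $z$ for which some $a\in K$ satisfies

$$\langle\beta(y),z\rangle=\langle b(y),a\rangle\ \ \forall y\ge x_0,\qquad z_1\ge x_0z_2\ge0,\qquad 0\le z_3\le f(x_0)z_2.$$

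They form a representable cone containing the arc. Taking $y=z_1/z_2$ when $z_2>0$ shows that this cone lies in the closed conic hull of the arc. By compactness, $Q$ is a finite sum of such cones, rays and flat pieces. □

Let $\mathcal T=B\otimes B$, and let $I$ be its ideal generated by $\Delta z$, $z\in B$. For $Z\in\mathcal P$ we write $T\in O(Z)$ if $\pm T\le cZ$ for some real $c>0$. We write $T\in o(Z)$ if this holds for all $c>0$.

Let $m\in\mathcal T$ have limit $m_\infty$, and let $c>|m_\infty|$. Then $c\pm m$ is a sum of products $p(x)q(y)$ with $p,q\ge0$. This follows from the identity $2(\alpha\beta+pq)=(\alpha+p)(\beta+q)+(\alpha-p)(\beta-q)$ (compare with [19]). Also,

$$2(cZ-mT)=(c+m)(Z-T)+(c-m)(Z+T).$$

Hence $O(Z)$ and $o(Z)$ are $\mathcal T$-modules, and $m\,O(Z)\subset o(Z)$ when $m_\infty=0$. We use these facts without comment, together with

$$\pm2\Delta u\,\Delta v\le\epsilon(\Delta u)^2+\epsilon^{-1}(\Delta v)^2\qquad\text{for real }\epsilon>0, \tag{3.2}$$

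$$0\le h(\Delta u)\le h(\Delta u)+h(-\Delta u)=e^{-u(x)-u(y)}(\Delta e^u)^2, \tag{3.3}$$

$$(\Delta w)^2=(w^2)'\,(D_{w^2}-D_w). \tag{3.4}$$

**Lemma 5** *Let $w>0$ be large and $v=\ln_jw$. Then*

$$D_{1/w}\le D_{1/v}\le D_v\le D_w. \tag{3.5}$$

*Moreover, the kernel $Z_w=D_w-D_{1/w}$ satisfies $(\Delta(1/v))^2\le v'Z_w$.*

**Proof:** For large $v>0$ we have

$$D_{e^v}-D_v=\frac{h(\Delta v)}{v'},\qquad Z_v=\frac{(\Delta v)^2}{v(x)v'}=\frac{v(x)v^2}{v'}\big(\Delta(1/v)\big)^2.$$

So it suffices to show $D_{e^{-v}}\le D_{1/v}$. Put $r=v(x)/v(y)$. Direct expansion gives

$$r^2v'(D_{1/v}-D_{e^{-v}})=h(2\ln r-\Delta v)+(v-1)(r-1)^2-2h(\ln r).$$

By (3.3), $h(\ln r)\le(r-1)^2/r$. Finally,

$$v-1-\tfrac2r=\big(\tfrac v2-1\big)+v\big(\tfrac12-\tfrac2{v(x)}\big)$$

is a sum of nonnegative products. □

## 4 Comparison of increments

Our aim is to dominate $(\Delta z)^2$, for any bounded germ $z$, by the squared increment of one slowly varying function. We argue by induction on scales of growth.

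Let $\tilde R$ be the real field with $\exp|_{[0,1]}$ and all real powers. We use two more facts.

**(F4)** Every germ in $\mathcal H$ is obtained from $x$ by functions definable in $\tilde R$, $\exp$ and $\ln$ [7, Theorem B].

**(F5)** Let $R_{an}^R$ be the real field with all restricted analytic functions and all real powers. It is polynomially bounded, with exponents uniform in definable families. It has quantifier elimination and a universal axiomatization [15].

For positive large germs $m_1,\dots,m_n$, let $F_i$ consist of all $G(m_1,\dots,m_i)$ with $G$ definable in $\tilde R$. We call the list a *tower* if $m_1=\ln_jx$ for some $j$ and

$$\ln m_1\prec\dots\prec\ln m_n,\qquad\ln m_i\in F_{i-1}\ \text{ for }i>1.$$

This is a version of a transbasis [11].

**Lemma 6** *(a) In a tower, every $z\in F_i$ is $\preceq m_i^N$ for some $N$. It is approximated within any power of $1/m_i$ by finite sums $\sum a_rm_i^r$ with $a_r\in F_{i-1}$. In particular, each nonzero $z\in F_i$ equals $c\,m_1^{\alpha_1}\cdots m_i^{\alpha_i}e^u$ with $c\in R$, $u\in F_i$, $u\prec1$.*

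*(b) Every germ lies in $F_n$ for some tower.*

*(c) For large $w_1,w_2>0$ there are $p,q$ with $\ln_pw_1-\ln_qw_2\prec1$.*

**Proof:** (a) Define $G_i$ like $F_i$, using $R^R_{an}$, inside the Hardy field of $R_{an,\exp}$ [6]. We first prove (a) for $G_i$. By induction $m_i>G_{i-1}$, so polynomial boundedness gives $z\preceq m_i^N$.

By Taylor's formula, the elements having the stated approximations form a field closed under powers and restricted analytic functions. By (F5), this field is all of $G_i$.

If $z=G(m_1,\dots,m_i)\in F_i$, its leading coefficient is a limit of $s^{-r}G(m_1,\dots,m_{i-1},s)$ as $s\to\infty$. So it lies in $F_{i-1}$. Subtract the leading term and repeat.

(b) By (F4), it suffices to extend a tower so as to include $\ln z$ or $e^z$ for $z\in F_n$. For $\ln z$, put $\ln m_1$ in front of the list.

For $e^z$, subtract from $z$ real multiples of $\ln m_2,\dots,\ln m_n$ until its order differs from all of theirs. If $z$ is now bounded, then $e^z\in F_n$. Otherwise, let $i$ be the last index with $\ln m_i\prec z$. By (a), $z=z^*+o(1)$ with $z^*\in F_i$. Insert $e^{|z^*|}$ after $m_i$.

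(c) We may take $w_2=x$. By (a), $\ln w_1\asymp\ln m_i$ for some $i$, and we use induction on $i$. □

**Lemma 7** *For every $z\in B$ and all sufficiently large $j$, we have $(\Delta z)^2\in O((\Delta\ell_j)^2)$, where $\ell_j=1/\ln_jx$.*

**Proof:** *1. Two elementary cases.* Let $s,\tau\in B$, $\tau\preceq s^2$ and $\xi=\tau/s$. Then $s\Delta\xi=\Delta\tau-\xi(x)\Delta s$. Since $\xi/s\in B$, both $\xi(y)\Delta\xi$ and, by symmetry, $\xi(x)\Delta\xi$ lie in $\mathcal T\Delta\tau+\mathcal T\Delta s$. Hence

$$\Delta(\tau^2/s^2)\in\mathcal T\Delta\tau+\mathcal T\Delta s. \tag{4.1}$$

Now let $v>0$ be large, $s=1/v$ and $\tau=e^{-v}$. By (3.4) and (3.5),

$$(\Delta\tau)^2\le|(\tau^2)'|(D_s-D_{\tau^2})=\Delta(\tau^2)-2\xi^2\Delta s.$$

Adding the same inequality with $x$ and $y$ interchanged gives $(\Delta\tau)^2\le\Delta(\xi^2)\Delta s$. By (4.1) and (3.2),

$$(\Delta e^{-v})^2\in O\big((\Delta(1/v))^2\big). \tag{4.2}$$

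Let $A$ be the set of $z\in B$ for which the lemma holds. It is an $R$-algebra, and by (4.2) it contains all $\ell_j$. Let $J\subset\mathcal T$ be the ideal generated by $\Delta A$.

Fix a tower. After a change of variable, $m_1=x$. We prove $B\cap F_i\subset A$ by induction on $i$. Put $m=m_i$.

We have $1/\ln m_l\in A$ for $l\le i$. By (4.2), $m^{-r}\in A$ for $r>0$. Applying (4.1) with $s=1/(1+a^2)$, we get $am^{-r}\in A$ for all $a\in F_{i-1}$. Thus, by Lemma 6(a), every element of $B\cap F_i$ is approximated within any power of $1/m$ by elements of $A$.

*2. A closed system of germs.* Let $z\in B\cap F_i$. Take $U$ from Lemma 1(a), containing $z,\ln m_1,\dots,\ln m_i$. Put $U_1=\{V\in U:e^V\in F_i\}$. Each $V\in U_1$ decomposes uniquely as

$$V=\mathrm{const}+\Lambda+u,$$

where $\Lambda$ is a real combination of $\ln m_1,\dots,\ln m_i$, and $u\in F_i$, $u\prec1$. Choose reduced bases $\Lambda_l$ and $u_j$ of the two resulting rational spaces.

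Let $w$ range over the finite list $z,u_j,e^{u_j}$. The defect $\theta_w$ is in the span of $\omega_V$, $V\in U$, and it vanishes in $\Omega_{\mathcal H/F_i}$. The field $F_i$ is real closed and, by the chain rule, closed under differentiation. By Lemma 2, $\theta_w$ is a combination of the forms $\omega_{\Lambda_l}$ and $\omega_{u_j}$.

For small rational $r>0$ we have $w'dx\in B\,d(x^{-r})$. Hence $\theta_w\in\Omega_B$, and Lemma 3 applies. By (2.4), the terms with $\omega_{\Lambda_l}$ are $B$-combinations of $d\tau$ and $d(\tau\Lambda_l)$, where $\tau=e^{-|\Lambda_l|/N}$. These germs belong to $A$ by Step 1 and (4.1). Thus

$$dw=\sum b_\nu\,dw^0_\nu+\sum c_j\omega_{u_j},\qquad b_\nu\in B,\quad c_j\preceq m^N,\quad w_\nu^0\in A\cap F_i[\ln x]. \tag{4.3}$$

*3. Absorption.* Let $\bar w$ be the list of all $w$ and $w^0_\nu$. Equality (4.3) is a linear relation between the differentials $d\bar w$. So its coefficient vector is a combination of gradients $\nabla P(\bar w)$ of real polynomials with $P(\bar w)=0$.

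Every nonzero element of $F_i[\ln x]$ lies between $m^{-N}$ and $m^N$ in absolute value, for some $N$. By Cramer's rule, the coefficients of this combination can be taken $\preceq m^N$. By Taylor's formula, $\langle\nabla P(\bar w),\Delta\bar w\rangle$ lies in the square of the ideal generated by $\Delta\bar w$.

Let $I_1$ be the ideal generated by the $\Delta w$, and $I_2$ the ideal generated by the $h(\Delta u_j)$. Put $R_w=\Delta w-\sum b_\nu\Delta w_\nu^0$ and $\pi=m^{-N}$. For large $N$ we have shown that

$$\pi R_w\in(I_1+J)^2+I_2.$$

On the other hand, $w=w^*+\pi^2\hat w$ with $w^*\in A$ and $\hat w\in B$. This gives $R_w\in J+\pi^2\mathcal T$. Multiplying by $R_w$, we see that $R_w^2$ belongs to the ideal

$$J(I_1+J)+\pi(I_1^2+I_2).$$

So does $\Sigma=\sum_w(\Delta w)^2$. By (3.3), $I_1^2+I_2\subset O(\Sigma)$. Using (3.2) and $\pi\prec1$, we obtain

$$\Sigma\le\tfrac12\Sigma+c\,(\Delta\ell_j)^2$$

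for all large $j$, with $c$ depending on $j$. Hence $z\in A$. □

**Corollary 1** *(a) If $T\in I^2$ and $v,w>0$ are large, then $T/v'\in o(Z_w)$.*

*(b) Let $0<\tau\prec1$. If $u\preceq\tau$, then $(\Delta u)^2\in O((\Delta\tau)^2)$. If $u\prec\tau$, then $(\Delta u)^2\in o((\Delta\tau)^2)$.*

**Proof:** (a) Use Lemma 7 with $w$ as the variable, and then Lemma 5. By Lemma 6(c), $(\ln_jw)'\prec v'$ for large $j$.

(b) Put $z=u/\tau$. Then

$$(\Delta u-z(x)\Delta\tau)(\Delta u-z(y)\Delta\tau)=\tau(x)\tau(y)(\Delta z)^2.$$

By (a), with $w=1/\tau$ and $v=\ln w$, the right-hand side is in $o((\Delta\tau)^2)$. Now apply (3.2). □

## 5 Representation of three-dimensional cones

We have $I/I^2=\Omega_{B/R}$. This module is torsion-free, because $B$ is a valuation ring over a field of characteristic zero [9, Corollary 6.5.21]. Hence

$$T\in I,\quad[T]=0\quad\Longrightarrow\quad T\in I^2. \tag{5.1}$$

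By Corollary 1(a), such kernels are negligible. It remains to produce every possible class by a nonnegative kernel. This is where the cones $\mathcal L_k$ enter.

**Lemma 8** *Let $T\in I$ and $[T]\in\Omega_0$. Then $T\in\mathcal P_\infty+I^2$. If $[T]$ has an expansion with bounded coefficients, then $T\in\mathcal P+I^2$.*

**Proof:** Take a reduced expansion of $[T]$. It satisfies (2.2). In the second case, its coefficients are bounded by (R). In view of (5.1), it suffices to realize each term $c\,\omega_u$ as the class of a kernel in $I\cap\mathcal P_\infty$, respectively in $I\cap\mathcal P$. We can choose the sign of $c$, since $\omega_{-u}=-\omega_u$.

If $u$ is large, take $c\ge0$ and $\tau=e^{-|u|/N}$ with $c\preceq\tau^4$. Use the kernel $Nc\,\tau^{-2}\tau(x)^2h(\Delta u/N)$.

If $u$ is small and $c$ is bounded, take $c\ge0$ and use $c\,h(\Delta u)$.

Otherwise, take $c\le0$ and an even $k$ with $cu^k\preceq1$. By (3.1), we can use $qH_k(u)$ with a bounded germ $q\ge0$. □

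Let $\Theta$ be the $B$-span of the forms $\omega_V/V'=[D_{e^V}-D_V]$ with large $V$.

**Lemma 9** *Let $f,g>0$ and $f\prec1\prec g$. Then $D_g-D_f\in\mathcal P_\infty$. If $[D_g-D_f]\in\Theta$, then $D_g-D_f\in\mathcal P$.*

**Proof:** By Lemma 6(c), we can choose $v=\ln_pg$ and $w=\ln_q(1/f)$ with $z=v-w\prec1$. This remains true when $p$ and $q$ are increased together. By (3.5),

$$D_g-D_f\ge D_v-D_{1/w}.$$

Choose $\ell=1/\ln_jw$ with $z\preceq\ell$. Then $T=\Delta z-z'D_\ell$ lies in $I$, its class lies in $\Omega_0$, and

$$D_v-D_{1/w}=Z_w-\frac{z'}{v'}(D_w-D_\ell)+\frac T{v'}. \tag{5.2}$$

Here $0\le D_w-D_\ell\le Z_w$ and $z'\prec v'$. By Lemma 8 and Corollary 1(a), the right-hand side belongs to $Z_w+o(Z_w)+\mathcal P_\infty\subset\mathcal P_\infty$.

For the second claim, take classes in (5.2):

$$[T]=v'[D_g-D_f]-v'[D_g-D_v]-v'[D_{1/w}-D_f]+z'[D_w-D_\ell].$$

The second and third brackets are sums of forms $\pm\omega_V/V'$ with $V\succeq v$. The fourth is such a sum with large $V$. So these three terms have bounded coefficients. The first has bounded coefficients as well, once $p$ is so large that $v\preceq V$ for all arguments $V$ occurring in it. Now use the second part of Lemma 8. □

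Representable sets of definable cones are definable. Together with Lemmas 4 and 9, this proves our first result.

**Theorem 1** *A proper cone $Q\subset R^3$ is definable if and only if it is representable by $\mathcal E,\mathcal L_1,\dots,\mathcal L_k$ for some $k$. The same holds for closed convex sets in the plane, and hence for epigraphs of closed convex functions of one variable.*

## 6 Finite lists of cones

A *pair* of a cone $K$ consists of two vectors $a,b$ of bounded germs with

$$a\in K',\qquad b\in(K')^*,\qquad\langle b,a\rangle=0,\qquad\text{where }K'=P(K\cap M).$$

Here $M$ is a real subspace and $P$ is a real orthogonal projector. The kernel of the pair is $\langle b(y),a(x)\rangle$, and its class is $\langle b,da\rangle$.

**Lemma 10** *(a) Let $Q$ be represented by definable cones $K_i$. Let $\gamma\in Q$ and $\beta\in Q^*$ be vectors of bounded germs with $\langle\beta,\gamma\rangle=0$. Then $\langle\beta(y),\gamma(x)\rangle$ is a sum of kernels of pairs of the cones $K_i$.*

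*(b) A pair of a semialgebraic cone has class zero. It satisfies $\langle\partial b,\partial a\rangle\le0$ for every $R$-derivation $\partial$ of $\mathcal H$ into an ordered extension field.*

**Proof:** (a) Let $Q=\pi(L\cap\prod K_i)$. Replace the $K_i$ by faces $K_i\cap M_i$, so that $L$ contains a relative interior point $a^0$ of their product.

By conic duality and definable choice, we find definable preimages $a(x)$ of $\gamma(x)$ and dual multipliers $b(y)$ for $\beta(y)$. We take $b(y)$ in the span of the product. Then

$$\langle\beta(y),\gamma(x)\rangle=\sum\langle b_i(y),a_i(x)\rangle,$$

and all terms are nonnegative. Since $\langle b,a^0\rangle=\langle\beta,\pi a^0\rangle$, the vector $b$ is bounded.

Project $a_i$ onto the span of the values of $b_i$. This does not change the sum. The projection is bounded, because $\langle b_i(y),a_i(x)\rangle$ is bounded in $x$ for each fixed $y$.

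(b) Let $s$ be a transcendence basis of $R(a,b)$. Then $a$ and $b$ are values at $s$ of semialgebraic maps that are smooth near $s$. Near $(s,s)$, the function $\langle b(s_2),a(s_1)\rangle$ is nonnegative and vanishes on the diagonal. So its gradient there is zero, and its matrix of mixed derivatives is negative semidefinite. Derivations obey the chain rule for algebraic functions, which gives both claims. □

**Theorem 2** *For every finite list of definable closed convex cones, of arbitrary dimensions, there is an $N$ with the following property. For $k>N$, the cone $\mathcal L_k$ is not representable by this list together with all semialgebraic closed convex cones.*

**Proof:** Choose an $R$-linear map $\lambda:\mathcal H\to R$ with $\lambda(1/x)=1$ that vanishes on $R$ and on all $u\prec1/x$. By Lemma 2, there is an $R$-derivation $\partial$ of $\mathcal H$ on which each $\omega_u$ takes the value $\lambda(u)$.

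We claim that for every definable cone $K$ there is an $N$ with

$$\langle b,\partial a\rangle\preceq x^N\quad\text{for all pairs of }K. \tag{6.1}$$

Otherwise, take a violating pair for each $N$ and form a nonprincipal ultraproduct. We get bounded vectors $a,b$ over an ultrapower $F$, with $\langle b,\partial a\rangle\succ x^N$ for all $N$. The cones $P(K\cap M)$ form a definable family, so their ultraproduct is definable over $C$.

By Lemma 1(b), the form $\langle b,da\rangle\in\Omega_B$ has a reduced expansion $\sum c_j\omega_{u_j}$. Hence

$$\langle b,\partial a\rangle=\sum c_j\lambda(u_j),\qquad\lambda(u_j)\in C.$$

The terms with $u_j\prec1/x$ vanish. For the others, Lemma 3 gives $c_j\preceq x^N$ with an ordinary integer $N$. This contradiction proves (6.1).

Take $N$ valid for the whole list. If $\mathcal L_k$ is representable, then Lemma 10 shows that the value of $[H_k(1/x)]$ on $\partial$ is $\preceq x^N$. By (3.1), this value is $\asymp x^k$. Thus $k\le N$. □

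## 7 Representation by the exponential cone alone

*Monomials* form the smallest set of germs that contains all $\ln_jx$, $j\ge0$, and contains $\exp(\sum r_i\mu_i)$ for real $r_i$ and large monomials $\mu_i$. Examples are $x^\alpha(\ln x)^\beta$, $e^{-\sqrt x}$ and $x^x$. A germ has *monomial order* if it is $\asymp$ a monomial.

Monomials form a group closed under real powers. Induction on their construction shows that distinct monomials have distinct orders, and that

$$[D_\mu-D_x]\in\Theta\quad\text{for every monomial }\mu\ne1. \tag{7.1}$$

Indeed, for $V=\sum r_i\mu_i$ the kernel $D_V$ is a combination of the $D_{\mu_i}$ with bounded weights $r_i\mu_i'/V'$ summing to one.

For an arc $(g,1,f)$, take a reduced expansion

$$df-\frac{f'}{g'}\,dg=\sum c_j\omega_{u_j},$$

and consider the conditions

$$c_j\preceq g,\qquad c_ju_ju_j'\preceq f'\qquad\text{for all small }u_j. \tag{7.2}$$

They do not depend on the parametrization.

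**Theorem 3** *Let $Q\subset R^3$ be a definable proper cone.*

*(a) If $Q$ is representable by exponential, power and semialgebraic cones, then all its arcs satisfy (7.2).*

*(b) Assume that each arc can be written so that (7.2) holds and $g$, $f$ and all small $u_j$ have monomial orders. Then $Q$ is representable by $\mathcal E$.*

**Proof of (a):** Take $g=x$, and replace the power cones by copies of $\mathcal E$. A pair of $\mathcal E$ is either a pair of a cone of dimension at most two, or it has the form

$$a=p\,(u,e^u,1),\qquad b=q\,(-1,e^{-u},u-1)$$

with bounded $p,q>0$ and nonconstant $u$. Apply Lemma 10(a) to $\gamma/x$ and $\beta$ from Lemma 4. We find that $S=\Delta f-f'\Delta x$ is a sum of terms coming from semialgebraic cones and of terms

$$T_i=p_i(x)q_i(y)h(\Delta v_i),\qquad p_iq_i\preceq x,$$

where each $v_i$ is small or large. The proof of Lemma 10(b) does not use boundedness, so it applies to the semialgebraic terms. Hence $\theta_f=\sum p_iq_i\omega_{v_i}$, and (R) gives the first condition.

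Put $\varpi_i=|v_i|$ for small $v_i$, and $\varpi_i=e^{-|v_i|}$ for large $v_i$. Let

$$\sigma_i=|\varpi_i'|/\varpi_i,\qquad\kappa_i=p_iq_i(v_i')^2/\sigma_i.$$

If $u$ is small and $v_i\succeq u$, then $(v_i')^2/\sigma_i\succeq uu'$. So, by (R), it suffices to prove $\kappa_i\preceq f'$ for all $i$.

Let $\kappa_1$ have the maximal order. Among such indices, let $\sigma=\sigma_1$ have the maximal order. Take $W=W_{\varpi_1}$ and $\delta=\sigma^{-1}d/dx$ from (2.1). Let $\partial$ be the coefficientwise action of $\delta$ on the series field from (F3).

For $z\in W$, the elements $\partial z$ and $\delta z$ have the same residue. Units of $W$ satisfy $\delta z\preceq z$, and therefore $\partial z\preceq z$ for all $z\in\mathcal H$. Since $z\prec\delta z$ outside $W$, we also have $\partial z\preceq z'/\sigma$ for all large $z$.

Define the linear map $\Phi(p(x)q(y))=-\partial p\,\partial q$. Then

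$$\Phi(S)=\partial f'\,\partial x\preceq f'/\sigma.$$

The semialgebraic terms make nonnegative contributions. With $E=e^{v_i}$ and $\eta_i=\partial E/E-\partial v_i$, direct computation gives

$$\Phi(T_i)=p_iq_i\Big[\Big(\frac{\partial E}E\Big)^2+\eta_i\Big(\frac{\partial p_i}{p_i}-\frac{\partial q_i}{q_i}\Big)\Big].$$

The factor multiplying $\eta_i$ is bounded.

If $\sigma_i\preceq\sigma$, then $\eta_i$ has residue zero, while $\partial E/E$ has the nonzero residue of $v_i'/\sigma$. Hence $\Phi(T_i)>0$. In particular, $\Phi(T_1)\asymp\kappa_1/\sigma$.

If $\sigma_i\succ\sigma$, then $\kappa_i\prec\kappa_1$. For large $v_i$ we have $\eta_i\preceq v_i'/\sigma$. For small $v_i$, (2.3) gives $\eta_i\preceq v_i^2$. In both cases $p_iq_i\eta_i\preceq\kappa_i/\sigma\prec\kappa_1/\sigma$.

Summing up, we get $\kappa_1/\sigma\preceq\Phi(S)\preceq f'/\sigma$. □

**Proof of (b):** By Lemma 4, it suffices to show $D_g\ge D_f$. After scaling, $g/\tilde g\to1$ and $f/\tilde f\to1$ for monomials $\tilde g,\tilde f$. Put $Y=D_{\tilde g}-D_{\tilde f}$.

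*1. Monomials.* We have $D_{\mu_1}\le D_{\mu_2}$ for all monomials $\mu_1\prec\mu_2$ different from one. If $\mu_1\prec1\prec\mu_2$, this follows from (7.1) and Lemma 9. The other cases reduce to this one by the identity

$$D_{\mu\nu}-D_\mu=\frac{\mu(x)\,\nu'}{(\mu\nu)'}\,(D_\nu-D_{1/\mu}).$$

For a monomial $\mu\preceq\tilde g$ put $R_\mu=\Delta\mu-\mu'D_{\tilde g}$. If $\mu\succeq\tilde f$, then $\pm R_\mu\le|\mu'|Y$. If $\mu\prec\tilde f$, then the second part of Lemma 9 applies also to $\tilde f-\mu$. This gives $0\le R_\mu\le|\tilde f'|Y$.

Let a small argument $u_j$ have the order of the monomial $\tau$, and put $P_j=\min\{\tilde g,\tau^{-2}\}$. Then

$$P_j(x)(\Delta\tau)^2=R_{P_j\tau^2}-2\tau R_{P_j\tau}+\tau^2R_{P_j}.$$

Note that $P_j'/P_j\preceq\tau'/\tau$. So this kernel is in $O(P_j\tau|\tau'|Y)$ if $P_j=\tau^{-2}$, and in $O((P_j\tau|\tau'|+|f'|)Y)$ if $P_j=\tilde g$. By (7.2) and Corollary 1(b),

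$$\frac{|c_j|}{|f'|}\,\frac{P_j(x)}{P_j(y)}\,(\Delta u_j)^2\in O(Y). \tag{7.3}$$

*2. Reduction to a bounded kernel.* Take $v=\ln_nx$ with $n$ large. Then $Y\ge Z_v$. Let $w=\tilde w(1+z)$ be either $f$ or $g$. We have

$$D_w-D_{\tilde w}=\frac{\tilde w}{w'}(\Delta z-z'D_{1/v})+\frac{\tilde wz'}{w'}(D_{1/v}-D_{\tilde w})+\frac{\Delta\tilde w\,\Delta z}{w'}.$$

For large $n$, the first term belongs to $I/v'$. The second is in $o(Y)$, since $\tilde wz'\prec w'$.

For the third, put $\mu=\sqrt{\tilde w}$. If $\mu$ is small, Corollary 1(b) gives

$$\Delta(\mu^2)\Delta z=\Delta\mu\,\big[2\Delta(\mu z)-(z(x)+z(y))\Delta\mu\big]\in o((\Delta\mu)^2).$$

If $\mu$ is large, apply this to $1/\mu$ and multiply by $\mu(x)^2\mu(y)^2$. By (3.4), $(\Delta\mu)^2\le|\tilde w'|Y$. So the third term is in $o(Y)$ too. Thus

$$D_g-D_f\in Y+o(Y)+T/v',\qquad T\in I. \tag{7.4}$$

Put $C_j=v'c_j/|f'|$. By (7.1), for large $n$ the class $[T]$ differs from $\sum C_j\omega_{u_j}$ by an expansion with bounded coefficients. By Lemma 3 and (R), $C_j$ is bounded for large $u_j$. For small $u_j$ we have $v'\preceq u_j'/u_j$, so (7.2) gives $C_ju_j^2\preceq1$.

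*3. Small arguments.* Fix a small $u_j$ and a large integer $M$. Put $u=\pm u_j/M$ and $c=M|C_j|$, with the sign chosen so that $c\,\omega_u=C_j\omega_{u_j}$. Let

$$\psi=\frac{e^u-e_4(u)}{u^4}\asymp u,\qquad G=u(x)^2u(y)^2(\Delta\psi-\psi'D_u).$$

The remainder $\rho_w=\Delta w-w'D_u$ satisfies

$$\rho_{w_1w_2}=w_1\rho_{w_2}+w_2\rho_{w_1}+\Delta w_1\Delta w_2.$$

Apply this to $u^4\psi=e^u-e_4(u)$, and use $(\Delta\psi)^2\in O((\Delta u)^2)$. We obtain

$$G\in e^uh(\Delta u)-\tfrac12(\Delta u)^2+o((\Delta u)^2),\qquad[G]=e^u\omega_u.$$

Put $G_j=c\,e^{-u}\frac{P_j(x)}{P_j(y)}G$. Since $cu^2$, $P_ju^2$ and $1/P_j$ are bounded, $G_j\in I$. Its class is $C_j\omega_{u_j}$, and

$$G_j\ge-\frac2M\,|C_j|\,\frac{P_j(x)}{P_j(y)}\,(\Delta u_j)^2.$$

By (7.3), $\sum G_j/v'\ge-\frac12Y$ for large $M$.

The class of $T-\sum G_j$ has bounded coefficients. By Lemma 8 and Corollary 1(a), $(T-\sum G_j)/v'\in\mathcal P+o(Y)$. Now (7.4) gives $D_g-D_f\ge\frac14Y\ge0$. □

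We do not claim that (7.2) is sufficient without the assumption on monomial orders. Theorems 1, 2 and 3(a) do not use this assumption.

## 8 Examples and application to Separable Optimization

We call a function *standard* if its epigraph, or its hypograph in the concave case, is representable by exponential, power and semialgebraic cones.

**1. Finite points.** Let $\phi$ be convex and analytic at $s_0$. Put $s=s_0\pm1/x$. The corresponding arc has $g=x$, and $f/x$ is the difference between $\phi$ and its tangent. Hence $\theta_f=x\,\theta_\phi$.

Suppose that $\phi''(s_0)>0$, and that $\phi$ is given by a formula whose denominators and arguments of logarithms do not vanish at $s_0$. Then $c_j\preceq x$, $f'\asymp x^{-2}$, and $u_j\asymp x^{-d_j}$ with integers $d_j\ge1$. So such points always meet the assumptions of Theorem 3(b).

For the logarithmic mean at equal arguments, (3.1) gives $c\asymp x^2$. Thus the logarithmic mean is not standard.

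**2. The functions from [5].** Let $\phi(s)=\ln\ln\frac1{1-e^s}$. Put $s=-x$ and $L=-\ln(1-e^{-x})\asymp e^{-x}$. The arc at $s=-\infty$ has

$$g=x,\qquad f=x+\ln L=\tfrac12L-\tfrac1{24}L^2+\dots$$

Its defect has the reduced expansion

$$\theta_f=\Big(1-\frac1{L(e^x-1)}\Big)\omega_x-\Big(\frac1L+\frac12\Big)\omega_L-\omega_{f-L/2}.$$

Since $1/L\succ x$, the function $\phi$ is not standard on any half-line $(-\infty,a]$. The same computation with $L=\ln(1+e^{-x})$ gives this conclusion for $\chi(s)=\ln\ln(1+e^s)$.

At $+\infty$, the function $\chi$ has the arc $g=x/\chi$, $f=1/\chi$. Its only small argument is $\ln(1+e^{-x})\asymp e^{-x}$, with coefficient $\asymp1/(x\ln^2x)$. So (7.2) holds. Since $\chi''<0$ everywhere, $\chi$ is representable by $\mathcal E$ on every half-line $[a,\infty)$.

**3. A sharp threshold.** Let $f(x)=e^{-x}\zeta_k(e^{1/x})$, which is strictly convex for large $x$, and let $g=x$. The only small argument is $u=1/x$, with $c\asymp x^ke^{-x}$. The first condition in (7.2) holds for all $k$. The second reads $x^{k-3}\preceq1$. Hence $f$ is standard on some half-line $[a,\infty)$ exactly when $k\le3$.

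**4. Separable problems.** Fix finitely many closed convex definable functions of one variable. Consider a problem whose objective and constraints are sums of these functions of affine forms, with $n$ terms in total. By Theorem 1, it has an exact conic formulation over $O(n)$ cones from $R_+,\mathcal E,\mathcal L_1,\dots,\mathcal L_k$. The barriers (1.1) and the barrier of [16] for $\mathcal E$ then give an explicit self-concordant barrier with parameter $O(n)$. The index $k$ and the hidden constants depend only on the chosen functions. By Theorem 2, no single $k$ serves for all choices.

## References

[1] E. D. Andersen. What is Mosek up to. Slides, MOSEK ApS, January 2019.

[2] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, **3** (2019).

[3] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, **93**, 252–268 (1971).

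[4] V. Chandrasekaran and P. Shah. Relative entropy optimization and its applications. *Mathematical Programming*, **161**, 1–32 (2017).

[5] CVX Forum. Challenge: expressing log(log(1/(1 − e^x))) in cvx. ask.cvxr.com, topic 7011.

[6] L. van den Dries, A. Macintyre and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, **140**, 183–205 (1994).

[7] L. van den Dries and P. Speissegger. The field of reals with multisummable series and the exponential function. *Proceedings of the London Mathematical Society*, **81**, 513–565 (2000).

[8] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, **175** (2019).

[9] O. Gabber and L. Ramero. *Almost Ring Theory.* Lecture Notes in Mathematics 1800, Springer, 2003.

[10] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, **38**, 248–264 (2013).

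[11] J. van der Hoeven. *Transseries and Real Differential Algebra.* Lecture Notes in Mathematics 1888, Springer, 2006.

[12] G. O. Jones and A. J. Wilkie. Locally polynomially bounded structures. *Bulletin of the London Mathematical Society*, **40**, 239–248 (2008).

[13] I. Kaplansky. Maximal fields with valuations. *Duke Mathematical Journal*, **9**, 303–321 (1942).

[14] J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, **42** (2010).

[15] C. Miller. Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, **68**, 79–94 (1994).

[16] Yu. Nesterov. Constructing self-concordant barriers for convex cones. CORE Discussion Paper 2006/30 (2006).

[17] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, **65**, 485–492 (1976).

[18] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, **30** (2020).

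[19] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM Journal on Applied Algebra and Geometry*, **5** (2021).

[20] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025).

[21] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, **9**, 1051–1094 (1996).
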